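\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\cas}{cas}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof that Gaussian process regression\\ cannot optimally learn compositional functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Giordano, Ray and Schmidt-Hieber that every mean-zero Gaussian process prior has a polynomially suboptimal posterior contraction rate over generalized additive functions. The proof looks only at one-dimensional marginals of a posterior draw. Apart from conjugacy, it uses the Cauchy--Schwarz, Bessel and Markov inequalities. It also improves the lower bound in dimension $d$ from $n^{-(2+d)/(4+4d)}$ to the sharp rate $n^{-1/(2+d)}$, with absolute constants and for every sample size $n$.
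\end{abstract}

\section{Introduction}

One explanation for the success of deep methods is that they exploit compositional structure which shallow methods cannot use. A basic test case is the class of generalized additive functions $h(g_1(x_1)+\dots+g_d(x_d))$ with Lipschitz components. Up to logarithmic factors, its minimax estimation rate is $n^{-1/3}$ in every dimension $d$. This rate is achieved by deep neural networks \cite{SH20} and by deep Gaussian process priors \cite{FSH21}.

Giordano, Ray and Schmidt-Hieber \cite{GRS22} proved that no ordinary mean-zero Gaussian process (GP) prior contracts faster than $n^{-(2+d)/(4+4d)}$ over this class. They gave two proofs, which are the only ones we know of. Both start by bounding the mean squared error of the posterior mean from below. Both then convert this into a statement about the posterior, using an exponential inequality for weighted chi-square variables and Anderson's inequality.

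We show here that one can argue directly with a posterior draw. Its coefficient along any fixed function is a normal random variable. Given many orthogonal functions in the class, either one of the corresponding coefficients has a large bias or all of them have a large variance. In both cases the draw is far from the truth at least half of the time. We take the orthogonal functions to be plane waves, and obtain the lower bound $n^{-1/(2+d)}$. This confirms the conjecture in \cite{GRS22} that their rate can be improved, and answers their question of whether the curse of dimensionality affects every GP.

Two ideas are borrowed. Playing bias against variance over an orthogonal family is the strategy of \cite{GRS22}, whose second proof already singles out the diagonal entries of a linear estimator. Using orthogonal sinusoids against linear methods goes back at least to Barron's lower bound for approximation from a fixed subspace \cite[Section X]{B93}. See \cite{H25} for an account of that argument, \cite{HSSV21,V22} for its use with random features and linear sampling algorithms, and \cite{KB17} for sinusoids in minimax lower bounds.

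In other related work, linear estimators are known to be suboptimal over certain Besov classes \cite{DJ98} and over compositional models built from them \cite{SN21}. Agapiou and Wang \cite{AW21} transfer the former result to GP priors. Castillo \cite{C08} bounds contraction rates from below through the concentration function of the prior, and Abraham and Deo \cite{AD24} use his ideas for rescaled Whittle--Mat\'ern priors with a generalized additive truth. Our proofs do not rely on any of these results.

\section{Main results}

\subsection{Problem setup}

The setting is that of \cite{GRS22}. For $d,n\geq 1$, the data $Y$ come from the Gaussian white noise model
\[
dY_x=f_0(x)\,dx+n^{-1/2}\,dW_x,\qquad x\in[0,1]^d,
\]
and $P_{f_0}$, $E_{f_0}$ denote their law and its expectation. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2[0,1]^d$. A mean-zero GP prior is a centered Gaussian Borel probability measure $\Pi_n$ on $L^2$, which may depend on $n$. Its posterior is $\Pi_n(\cdot|Y)$, with mean $\bar f_n$. The posterior \emph{contracts at rate $\varepsilon_n$ uniformly over} $\mathcal F\subset L^2$ if
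\[
\sup_{f_0\in\mathcal F}E_{f_0}\Pi_n(f:\|f-f_0\|\geq\varepsilon_n|Y)\to0\qquad\text{as }n\to\infty.
\]
The class $\G$ of generalized additive functions consists of all
\[
f_0(x)=h\Big(\sum_{i=1}^d g_i(x_i)\Big),
\]
where $g_1,\dots,g_d:[0,1]\to[-1,1]$ and $h:\R\to[-1,1]$ are $1$-Lipschitz. Note that $0\in\G$.

\subsection{Lower bounds for arbitrary Gaussian process priors}

Our main result places no condition on the covariance kernel, the dimension or the sample size.

\begin{theorem}\label{thm:contraction}
For every $n\geq1$ and every mean-zero GP prior $\Pi_n$ on $L^2[0,1]^d$,
\[
\sup_{f_0\in\G}E_{f_0}\Pi_n\Big(f:\|f-f_0\|\geq\tfrac1{20}\,n^{-\frac1{2+d}}\,\Big|\,Y\Big)\geq\frac12 .
\]
\end{theorem}

Thus GP priors miss the rate $n^{-1/3}$ by a power of $n$ as soon as $d\geq2$, whereas the bound in \cite{GRS22} gives this for $d\geq3$. The same argument covers the posterior mean.

\begin{theorem}\label{thm:mean}
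For every $n\geq1$ and every mean-zero GP prior $\Pi_n$ on $L^2[0,1]^d$,
\[
\sup_{f_0\in\G}E_{f_0}\|\bar f_n-f_0\|\geq\tfrac16\,n^{-\frac1{2+d}} .
\]
\end{theorem}

Theorem 3 of \cite{GRS22}, which gives the rate $n^{-1/(2+d)}$ for Gaussian wavelet series priors, is a special case. We also recover their two results for general priors, with the original constants.

\begin{corollary}[Theorems 1 and 2 of \cite{GRS22}]\label{cor:GRS}
Let $\Pi_n$ be mean-zero GP priors on $L^2[0,1]^d$, and put
\[
C_d=\frac1{10\cdot2^d}\Big(\frac1{2(d+2)!}\Big)^{\frac d{4+4d}},\qquad C_d'=5C_d .
\]
\begin{itemize}
\item[(i)] For all $0<\delta<1/4$ and all $n\geq1$,
\[
\sup_{f_0\in\G}E_{f_0}\Pi_n\big(f:\|f-f_0\|\geq C_dn^{-\frac{2+d}{4+4d}}\,\big|\,Y\big)\geq1/4-\delta .
\]
Hence any uniform contraction rate $\varepsilon_n$ over $\G$ exceeds $C_dn^{-\frac{2+d}{4+4d}}$ for all large $n$.
\item[(ii)] For all $n\geq2(d+2)!$,
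\[
\sup_{f_0\in\G}E_{f_0}\|\bar f_n-f_0\|\geq C_d'n^{-\frac{2+d}{4+4d}} .
\]
\end{itemize}
\end{corollary}

\subsection{A matching upper bound for a specific Gaussian process}

The exponent in Theorems \ref{thm:contraction} and \ref{thm:mean} is best possible, by the standard risk calculation for histograms. Divide $[0,1]^d$ into $m=\lceil n^{1/(2+d)}\rceil^d$ equal cubes $B_1,\dots,B_m$, and consider the prior
\begin{equation}\label{eq:histogram}
f=\sqrt m\sum_{j=1}^m\xi_j1_{B_j},\qquad \xi_j\text{ independent }N(0,1).
\end{equation}

\begin{proposition}\label{prop:upper}
For the prior \eqref{eq:histogram} and every $n\geq1$,
\[
\sup_{f_0\in\G}E_{f_0}\int\|f-f_0\|^2\,d\Pi_n(f|Y)\leq(d^2+1+2^{d+1})\,n^{-\frac2{2+d}} .
\]
\end{proposition}

By Markov's inequality, this posterior contracts uniformly over $\G$ at rate $M_nn^{-1/(2+d)}$ for any $M_n\to\infty$. By Jensen's inequality, its mean has risk $O(n^{-1/(2+d)})$.

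\section{Discussion}

The rate $n^{-1/(2+d)}$ is the classical minimax rate for all Lipschitz functions of $d$ variables. In the worst case, therefore, the best GP prior gains nothing in rate from the compositional structure.

The simplification and the improved rate have separate sources. The proof is shorter because it bounds a probability from the outset. The mean squared error never appears, so there is no need to optimize it over the eigenvalues of the prior, to show that the error concentrates around it, or to pass from the posterior mean back to the posterior. The rate improves because of the choice of functions. At length scale $r$, the class $\G$ contains about $r^{-d}$ disjointly supported bumps, as used in \cite{GRS22}, and equally many orthogonal waves. A bump has norm of order $r^{1+d/2}$, while a wave fills the cube and has norm of order $r$.

The proof of Theorem \ref{thm:mean} applies unchanged to any linear estimator, that is, any $\hat f$ such that each coefficient $\langle\hat f,e\rangle$ equals $\int u\,dY$ for some deterministic $u\in L^2$ depending on $e$. Together with Proposition \ref{prop:upper}, this identifies the linear minimax rate over $\G$ as $n^{-1/(2+d)}$. The argument does not cover hierarchical priors or kernels learned from the data, for which the posterior mean is in general nonlinear.

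\section{Proofs}

We first record what conjugacy says about a single coefficient. For $u\in L^2$, the variable $Y(u)=\int u\,dY$ has law $N(\langle u,f_0\rangle,\|u\|^2/n)$ under $P_{f_0}$. By the Karhunen--Lo\`eve expansion, there is an orthonormal basis $(\phi_\ell)$ of $L^2$ in which the prior has independent coefficients $\langle f,\phi_\ell\rangle\sim N(0,\lambda_\ell)$, with $\lambda_\ell\geq0$. Observing $Y$ amounts to observing the $Y(\phi_\ell)$, which are these coefficients with independent $N(0,1/n)$ noise. Under the posterior the coefficients are therefore independent, with laws $N(s_\ell Y(\phi_\ell),s_\ell/n)$, where $s_\ell=n\lambda_\ell/(1+n\lambda_\ell)$.

For $e\in L^2$, put $Se=\sum_\ell s_\ell\langle e,\phi_\ell\rangle\phi_\ell$. Given $Y$, the variable $\langle f,e\rangle$ is then normal, with mean $\langle\bar f_n,e\rangle=Y(Se)$ and a variance that does not depend on $Y$. In other words, it is $Y(Se)$ plus an independent centered normal variable. Let $Q_{f_0}(\cdot)=E_{f_0}\Pi_n(\cdot|Y)$ be the law of a posterior draw $f$ when $Y\sim P_{f_0}$. We have shown that, both for $F=f$ under $Q_{f_0}$ and for $F=\bar f_n$ under $P_{f_0}$,
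\begin{equation}\label{eq:marginal}
\langle F,e\rangle\text{ is normal, with mean }\langle Se,f_0\rangle\text{ and variance at least }\|Se\|^2/n .
\end{equation}
Variance zero is allowed. This is all that the lower bounds use about the prior.

\subsection{Construction of plane waves}

\begin{lemma}\label{lem:waves}
For $0<r\leq1$, there are $m\geq r^{-d}$ orthonormal functions $e_1,\dots,e_m\in L^2$ such that $\frac{2r}9e_j\in\G$ for every $j$.
\end{lemma}

\begin{proof}
We use Hartley's real form of the Fourier system \cite{H42}, based on $\cas=\cos+\sin$. Let $L=\lceil1/r\rceil$ and $z=x-(\frac12,\dots,\frac12)$. Consider the $m=L^d$ functions
\[
e_k(x)=\cas(2\pi k\cdot z),\qquad k\in\big\{-\tfrac{L-1}2,-\tfrac{L-1}2+1,\dots,\tfrac{L-1}2\big\}^d .
\]
We have $e_ke_{k'}=\cos(2\pi(k-k')\cdot z)+\sin(2\pi(k+k')\cdot z)$. Over $z\in[-\frac12,\frac12]^d$ the sine integrates to zero, being odd, and the cosine integrates to $1_{\{k=k'\}}$, since $k-k'\in\mathbb Z^d$. So the $e_k$ are orthonormal. Moreover, $\frac{2r}9e_k(x)=h(\sum_ig_i(x_i))$ with
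\[
g_i(x_i)=2rk_i\big(x_i-\tfrac12\big),\qquad h(v)=\tfrac{2r}9\cas(\pi v/r).
\]
These functions are bounded by $1$ and $1$-Lipschitz, because $2r|k_i|\leq r(L-1)<1$, $|h|\leq2\sqrt2/9$ and $|h'|\leq2\sqrt2\,\pi/9<1$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:contraction} and \ref{thm:mean}}

Put $r=n^{-1/(2+d)}$ and take $e_1,\dots,e_m$ from Lemma \ref{lem:waves}, so that $m\geq r^{-d}=nr^2$.

\begin{proof}[Proof of Theorem \ref{thm:contraction}]
We need $f_0\in\G$ with $Q_{f_0}(\|f-f_0\|\geq r/20)\geq1/2$.

\smallskip
\emph{Case 1: $\langle Se_j,e_j\rangle\leq1/4$ for some $j$.} Take $f_0=\frac{2r}9e_j$. By \eqref{eq:marginal}, $\langle f_0-f,e_j\rangle$ is normal with mean
\begin{equation}\label{eq:bias}
\tfrac{2r}9\big(1-\langle Se_j,e_j\rangle\big)\geq r/6 .
\end{equation}
A normal variable is symmetric about its mean. Hence $\|f-f_0\|\geq\langle f_0-f,e_j\rangle\geq r/6$ with probability at least $1/2$.

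\smallskip
\emph{Case 2: $\langle Se_j,e_j\rangle>1/4$ for all $j$.} Take $f_0=0$. By Cauchy--Schwarz, $\|Se_j\|>1/4$. So by \eqref{eq:marginal} each $\langle f,e_j\rangle$ is normal with variance at least $1/(16n)$, and its density is at most $4\sqrt{n/(2\pi)}$. Call $j$ \emph{small} if $|\langle f,e_j\rangle|<1/\sqrt{200n}$. Then
\[
Q_0(j\text{ is small})\leq\frac2{\sqrt{200n}}\cdot4\sqrt{\frac n{2\pi}}=\frac2{5\sqrt\pi}<\frac14 .
\]
The expected number of small indices is thus below $m/4$. By Markov's inequality, with probability at least $1/2$ fewer than $m/2$ indices are small. On that event, Bessel's inequality gives
\[
\|f-f_0\|^2\geq\sum_{j=1}^m\langle f,e_j\rangle^2\geq\frac m2\cdot\frac1{200n}\geq\Big(\frac r{20}\Big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Use the same two cases and the same $f_0$, and apply \eqref{eq:marginal} to $\bar f_n$. In Case 1, \eqref{eq:bias} gives $E_{f_0}\|\bar f_n-f_0\|\geq E_{f_0}\langle f_0-\bar f_n,e_j\rangle\geq r/6$. In Case 2, each $\langle\bar f_n,e_j\rangle$ is centered normal with variance at least $1/(16n)$. The Bessel and Cauchy--Schwarz inequalities then give
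\[
E_0\|\bar f_n\|\geq\frac1{\sqrt m}\sum_{j=1}^mE_0|\langle\bar f_n,e_j\rangle|\geq\sqrt m\,\sqrt{\frac2\pi}\,\frac1{4\sqrt n}\geq\frac r{\sqrt{8\pi}}\geq\frac r6 .\qedhere
\]
\end{proof}

\subsection{Remaining proofs: Corollary \ref{cor:GRS} and Proposition \ref{prop:upper}}

\begin{proof}[Proof of Corollary \ref{cor:GRS}]
Since $(2+d)^2>4+4d$, we have $n^{-\frac{2+d}{4+4d}}\leq n^{-\frac1{2+d}}$. Part (i) follows from Theorem \ref{thm:contraction} because $C_d\leq1/20$. For $d\geq2$, part (ii) follows from Theorem \ref{thm:mean} because $C_d'\leq1/8$. For $d=1$ and $n\geq12$, it follows because $12>(3/2)^6$, so that
\[
C_1'n^{-3/8}=\tfrac14\,12^{-1/8}\,n^{-1/24}\,n^{-1/3}\leq\tfrac14\,12^{-1/6}\,n^{-1/3}\leq\tfrac16\,n^{-1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $r=n^{-1/(2+d)}$ and $s=n/(n+1)$, and let $\tilde f_0$ be obtained by averaging $f_0\in\G$ over each cube $B_j$. The cubes have side at most $r$, and $|f_0(x)-f_0(y)|\leq\sum_i|x_i-y_i|$. Hence $\|f_0-\tilde f_0\|\leq dr$. Also $\|\tilde f_0\|\leq1$ and $m\leq(2/r)^d=2^dnr^2$. Under $Q_{f_0}$, the draw $f$ lies in the span of the orthonormal functions $\sqrt m\,1_{B_j}$ and has mean $s\tilde f_0$. Each of its $m$ coefficients has variance $(s^2+s)/n\leq2/n$. Since $f_0-\tilde f_0$ is orthogonal to this span,
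\[
\int\|f-f_0\|^2\,dQ_{f_0}(f)\leq\|f_0-\tilde f_0\|^2+\frac{\|\tilde f_0\|^2}{(n+1)^2}+\frac{2m}n\leq(d^2+1+2^{d+1})\,r^2 .\qedhere
\]
\end{proof}

\end{document}
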